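# GOODNESS-OF-FIT TESTS FOR MEDIAN REGRESSION BEYOND THE EFFICIENCY OF SIGNS

Claude

*Autonomous unpublished manuscript*

We study tests of the hypothesis $l=0$ for a regression function $l$ which keep their level, for every sample size, under all independent errors with median zero. Power is evaluated under i.i.d. errors with a Lipschitz score function. For every set of alternatives with small $\ell_4$-norm, the best power of a distribution-free test is shown to be that of a conditional test in a Gaussian experiment with side information, up to arbitrarily small errors in signal strength and power. As a consequence, the efficiency $e$ of the sign test is not the limit in nonparametric problems. Against Sobolev classes of smoothness greater than $3/4$ under $L_2$-separation, the best attainable efficiency is exactly $\sqrt{e(2-e)}$. For Gaussian errors this is $0.932$, while $e=2/\pi$. Against Hölder classes of smoothness at most $1$ under sup-norm separation, it equals $1$, and it is attained by one explicit test which knows neither the smoothness nor the error density.

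## 1. Introduction

Let

$$Y_i=\theta_i+\varepsilon_i,\qquad \theta_i=l(i/n),\qquad i=1,\dots,n,$$

with independent errors and an unknown function $l$ on the unit interval. Put $S(y):=1$ for $y>0$ and $S(y):=-1$ otherwise. Our null hypothesis consists of all laws under which the $Y_i$ are independent and $\mathbb P(Y_i>0)=1/2$. The errors may be asymmetric, heavy-tailed and different at every design point. Fix $\alpha\in(0,1)$. A possibly randomized test $\phi$ is *valid* if $\mathbb E\phi\le\alpha$ under all these laws, and *distribution-free* if $\mathbb E\phi=\alpha$ under all of them. We ask how much power this protection costs when the errors are in fact i.i.d. with a density $f$.

For symmetric errors, Rohde (2008) constructed an exact multiscale signed rank test. In the Gaussian case its efficiency is at least $3/\pi$ relative to the sup-norm bound of Lepski and Tsybakov (2000) and Dümbgen and Spokoiny (2001). For errors which merely have median zero, her Section 5.5 suggests the multiscale sign tests of Dümbgen and Johns (2004) and anticipates a considerable loss in the Gaussian case.

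Classical theory points the same way. Let $I$ be the Fisher information of $f$, and put

$$J:=4f(0)^2,\qquad e:=J/I.$$

The sign test has Pitman efficiency $e$, and it is most powerful for a one-sided hypothesis on a median [Lehmann and Romano (2005)]; see also Zhang, Razaviyayn and Tse (2018). The number $J$ is the semiparametric information bound in median regression [Newey and Powell (1990)]. Accordingly, the tests of Horowitz and Spokoiny (2002), Coudin and Dufour (2009) and Maistre, Lavergne and Patilea (2014) are built from signs of residuals. The more efficient exact scans of Arias-Castro et al. (2018) and Walther and Perry (2022) need more structure, such as exchangeability or symmetry. The calibration of Köhne and Mies (2025) is asymptotic.

We show that $e$ is not the efficiency bound for nonparametric alternatives, and we determine the correct one. Section 2 identifies the maximin power of distribution-free tests against an arbitrary set of weak signals. Section 3 derives the efficiencies $\sqrt{e(2-e)}$ and $1$ for the two standard minimax problems. Numerical values are given in Section 4, and limitations are discussed in Section 5. Section 6 contains the proofs.

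Power is computed under the following assumption, unless stated otherwise. Validity never depends on it.

**(E)** The errors are i.i.d. with a positive differentiable density $f$ of median zero, and $\psi:=-f'/f$ is Lipschitz continuous.

This covers the normal, logistic and Student laws, and it implies $0<J<I<\infty$. A *sign test* is a valid test depending on $(S(Y_i))_{i\le n}$ only. An *oracle test* need only have level $\alpha$ under the single law given by $\theta=0$ and i.i.d. errors with density $f$. For $0<\beta\le1$, let $\mathcal H(\beta,L)$ be the set of functions on $[0,1]$ with $|l(x)-l(y)|\le L|x-y|^\beta$. Finally, $\Phi$ is the standard normal distribution function and $z_\alpha:=\Phi^{-1}(1-\alpha)$.

## 2. The power of distribution-free tests

A distribution-free test need not be a function of the signs. For instance, $\alpha+S(Y_1)g(Y_2)+S(Y_2)g(Y_1)$ is distribution-free for every sufficiently small $g$. Here each observation decides how the sign of the other is used.

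To see how much can be gained in this way, split the score into orthogonal parts,

$$\psi=\sqrt J\,S+\bar\psi .$$

They carry the informations $J$ and $I-J$. The null hypothesis fixes the law of the first part but leaves the second free. This suggests the Gaussian experiment

$$X=\sqrt a\,\theta+Z,\qquad X'=\sqrt b\,\theta+Z', \tag{1}$$

with independent standard normal vectors $Z,Z'\in\mathbb R^n$. Call a test $\phi(X,X')$ *conditional* if $\mathbb E\phi(Z,x')=\alpha$ for every $x'$. Thus $X'$ may be used to choose the test, but it does not count as evidence. For $\Theta\subset\mathbb R^n$ let

$$\Gamma(\Theta;a,b):=\sup_{\phi\text{ conditional}}\ \inf_{\theta\in\Theta}\mathbb E_\theta\phi(X,X'),\qquad
\Pi(\Theta):=\sup_{\phi\text{ distribution-free}}\ \inf_{\theta\in\Theta}\mathbb E_\theta\phi(Y).$$

**THEOREM 1.** *Assume* (E). *For every $\epsilon\in(0,1)$ there exists $r=r(\epsilon,\alpha,f)>0$ such that, for every $n$ and every nonempty set $\Theta\subset\{\theta\in\mathbb R^n:\sum_i\theta_i^4\le r^4\}$,*

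$$\Gamma\big(\Theta;(1-\epsilon)J,(1-\epsilon)(I-J)\big)-\epsilon\ \le\ \Pi(\Theta)\ \le\ \Gamma\big(\Theta;(1+\epsilon)J,(1+\epsilon)(I-J)\big)+\epsilon .$$

No smoothness or entropy condition is placed on $\Theta$. Its elements may have Euclidean norm as large as $rn^{1/4}$, far outside the contiguous range.

REMARK (*Comparison with sign tests and oracle tests*). By Lemma 1 below, the best power of sign tests is $\Gamma(\Theta;J,0)$ and that of oracle tests is $\Gamma(\Theta;I,0)$, in the same approximate sense. If $\Theta=\{\theta\}$, side information is useless and $\Gamma(\Theta;J,I-J)=\Phi(\sqrt J\|\theta\|_2-z_\alpha)$. This is the classical bound $e$. If $\Theta$ is large, $X'$ tells the test where to look.

REMARK (*The main difficulty*). The variables $S(Y_i)$ and $\bar\psi(Y_i)$ are uncorrelated under $f$, but they are not independent in general. Under other null laws the second may determine the first. One therefore cannot simply condition on the $\bar\psi(Y_i)$. Lemma 2 shows that the sign may nevertheless be replaced by an independent coin, uniformly over the whole null hypothesis.

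## 3. Asymptotic power and adaptivity

We start with the problem of Ermakov (1990); see also Ingster (1993). Let $\varphi_1=1$, $\varphi_{2k}(x)=\sqrt2\cos(2\pi kx)$ and $\varphi_{2k+1}(x)=\sqrt2\sin(2\pi kx)$. Let $\mathcal W(\beta,L)$ consist of all $l=\sum_k\vartheta_k\varphi_k$ with $\sum_kk^{2\beta}\vartheta_k^2\le L^2$.

**THEOREM 2.** *Assume* (E), *and let $\beta>3/4$ and $L>0$. Suppose that*

$$u_n^2:=(2\beta+1)(4\beta+1)^{-1-1/(2\beta)}L^{-1/\beta}n^2\rho_n^{4+1/\beta}\to u^2,\qquad 0<u<\infty .$$

*Then*

$$\lim_{n\to\infty}\ \sup_{\phi\text{ valid}}\ \inf_{l\in\mathcal W(\beta,L):\,\|l\|_2\ge\rho_n}\mathbb E_l\phi=\Phi\big(\sqrt{J(2I-J)}\,u-z_\alpha\big).$$

*The corresponding limits are $\Phi(Ju-z_\alpha)$ for sign tests and $\Phi(Iu-z_\alpha)$ for oracle tests.*

RELATIVE ASYMPTOTIC EFFICIENCY. For a given separation, $u_n$ is proportional to the sample size. The best valid test therefore has efficiency $\sqrt{e(2-e)}$ relative to the best oracle test, while the best sign test has efficiency $e$.

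If one asks only for consistency, the loss disappears.

**THEOREM 3.** *Assume* (E). *Let $\Theta_n\subset\mathbb R^n$ either satisfy $\sup_{\theta\in\Theta_n}\|\theta\|_4\to0$, or consist of vectors $(l(i/n))_i$ with $l\in\mathcal H(\beta,L)$ for fixed $\beta\in(1/4,1]$ and $L$. Suppose that some oracle tests have size tending to $0$ and minimal power over $\Theta_n$ tending to $1$. Then for every $\epsilon>0$ there are valid tests whose minimal power over $(1+\epsilon)\Theta_n$ tends to $1$.*

For the sup-norm, this can be achieved explicitly and adaptively by data splitting in the spirit of Cox (1975). Almost all observations are used to nominate a few windows, and the signs of the others confirm them.

Let $N:=\lceil\log n\rceil$ and $q:=\lceil\sqrt N\rceil$, and let $H$ be the set of indices divisible by $q$. Fix a sequence $\chi_1,\chi_2,\dots$ which is dense in $C_c^\infty(\mathbb R)$ for the norm $\|\chi\|_\infty+\|\chi'\|_\infty$. A *template* consists of an index $k\le N$, an exponent $\gamma\in\{1/N,2/N,\dots,1\}$ and a width $m\le n/4$ of the form $\lceil(1+1/N)^\nu\rceil$, $\nu\in\mathbb N$. Its *windows* are the vectors

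$$w_j(i):=(1-|i-j|^\gamma/m^\gamma)_+,$$

where $j\in[m,n-m]$ is a multiple of $\lceil m/N\rceil$. Each template nominates two windows, at which $\sum_{i\notin H}w_j(i)\chi_k(Y_i)$ is largest and smallest. Let $M=O(N^4)$ be the number of nominations and $M'=O(nN^4)$ the number of all windows. The test $\phi_n^*$ rejects if

$$\Big|\sum_{i\in H}w(i)S(Y_i)\Big|^2>2\log(4M/\alpha)\sum_{i\in H}w(i)^2\quad\text{for some nominated }w, \tag{2}$$

or if

$$\Big|\sum_{i}w(i)S(Y_i)\Big|^2>2\log(4M'/\alpha)\sum_{i}w(i)^2\quad\text{for some window }w. \tag{3}$$

The nominations do not involve the observations in $H$, so $\phi_n^*$ is valid by Hoeffding's inequality. The same argument gives a simultaneous statement. With probability at least $1-\alpha$, every window flagged by (2) or (3) contains an index with $\mathbb P(Y_i>0)\ne1/2$.

With $\gamma_\beta(x):=(1-|x|^\beta)_+$, define

$$d_n(I):=\Big(\frac{2L^{1/\beta}\log n}{(2\beta+1)\,I\,\|\gamma_\beta\|_2^2\,n}\Big)^{\beta/(2\beta+1)} .$$

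This is the lower bound $d_*\rho_n$ of Rohde (2008).

**THEOREM 4.** *Let $0<\beta\le1$, $L>0$ and $\epsilon\in(0,1)$, and let $U\subset(0,1)$ be a nondegenerate compact interval.*

(i) *Let the errors be i.i.d. with an absolutely continuous density $f$ of median zero, with $f(0)>0$ and $I<\infty$. Then*

$$\lim_{n\to\infty}\ \inf_{l\in\mathcal H(\beta,L):\ \sup_U|l|\ge(1+\epsilon)d_n(I)}\mathbb E_l\phi_n^*=1 .$$

(ii) *Under* (E), *the minimal power of any oracle tests at separation $(1-\epsilon)d_n(I)$ is at most $\alpha+o(1)$. The same holds for sign tests at separation $(1-\epsilon)d_n(J)$.*

ADAPTIVITY. The test $\phi_n^*$ does not depend on $\beta$, $L$ or $f$. Under (E) its efficiency in the sense of Rohde (2008) is $1$, while that of sign tests is at most $e$.

## 4. Numerical examples

The table gives the best efficiency attainable under the median-zero hypothesis. Sign tests are limited to the first column in all three problems.

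| Errors | Known direction: $e$ | $L_2$: $\sqrt{e(2-e)}$ | Sup-norm |
|---|---|---|---|
| Normal | $2/\pi=0.637$ | 0.932 | 1 |
| Logistic | $3/4$ | 0.968 | 1 |
| Student (1 or 3 d.f.) | $8/\pi^2=0.811$ | 0.982 | 1 |

In the Gaussian $L_2$-problem, sign tests asymptotically need 57% more observations than the oracle. The best valid test needs about 7% more.

## 5. Extensions

5.1. *Heteroscedastic alternatives.* The gain uses the common shape of the errors under the alternative. Write $\delta_t:=\mathbb E S(t+\varepsilon_1)$. Suppose that each alternative $\theta$ is accompanied by the product law with densities $f\cdot(1+\delta_{\theta_i}S)$. The signs are sufficient for these laws and have the same distribution as under $\theta$. For the enlarged alternative, sign tests are therefore maximin.

5.2. *Conservative tests.* The upper bound in Theorem 1 concerns tests of constant size. We do not know whether merely valid tests do better for some sets $\Theta$. The bounds in Theorems 2 and 4 apply to all valid tests.

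5.3. *Computation and unknown $f$.* The optimal tests in Theorems 1–3 are obtained by duality and are tuned to $f$ and to the set of alternatives. A practical test which attains the bound of Theorem 2 for all $f$ simultaneously remains to be found.

## 6. Proofs

Lemmas 1 and 2 exchange one observation at a time. This is Lindeberg's method [see Chatterjee (2006)], which Krzakala, Xu and Zdeborová (2016) used to show that noise acts on weak signals through its Fisher information. Kunisky (2024) proves related universality results for low-degree tests. A small surplus of information absorbs our remainder terms, as in the tensorization of the "less noisy" order of Körner and Marton (1977).

A *channel* is a family $(P_t)$, for $t$ near zero, with densities $p_t$ with respect to $P_0$. It is *regular*, with score $\psi$ and information $\int\psi^2dP_0$, if

$$|\log p_t|\le|t|W,\qquad|\log p_t-t\psi|\le t^2W$$

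for some $W\ge1$ having all exponential moments under $P_0$. In that case

$$|p_t-1-t\psi|\le2t^2W^2e^{|t|W},\qquad\int\psi\,dP_0=0. \tag{4}$$

Under (E), $\log\{f(y-t)/f(y)\}=t\psi(y)+O(t^2)$ uniformly in $y$ and $t$. Integrating $f(y-t)$ in $y$ shows that $\psi$ has all exponential moments, so the location channel is regular. Integrating in $t$ shows that $f$ is bounded. Regularity is preserved by rescaling $t$ and by passing to a finite partition into cells of positive probability. It is also preserved by *erasure*, which replaces the output by a blank with probability $\eta$ and multiplies the information by $1-\eta$.

Let $(P_t)$ be the location channel, or its image under a finite partition refining the sign. Then $\delta_t=\int S\,dP_t=\sqrt J\,t+O(t^2)$. The *coin channel* $R_t$ is the law on $\{-1,1\}$ with mean $\delta_t$. The *residual channel* $\bar P_t$ has density

$$\bar p_t:=p_t/(1+\delta_tS).$$

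Both are regular. The coin has information $J$, and the residual has score $\bar\psi=\psi-\sqrt JS$. Moreover $\int S\,d\bar P_t=0$, so products of the $\bar P_t$ belong to the null hypothesis.

For a vector $\theta$, we write $P_\theta$ for the product law, and $P_\pi$ for its mixture under a prior $\pi$. All priors are finitely supported. A prior is *$r$-small* if $\|\theta\|_4\le r$ on its support. In Lemmas 1 and 2 and the proof of Theorem 1, constants may depend on $\alpha$, the channels and the auxiliary parameters $\tau,\eta$, but not on $n$, $\pi$ or $r$.

We use the minimax theorem in the following form. Over a convex, weak\* compact class of tests in a dominated model, the maximin power is the infimum over priors of the best average power.

Given channels $\mathcal A$ and $\mathcal B$, observe independently $A_i\sim\mathcal A_{\theta_i}$ and $B_i\sim\mathcal B_{\theta_i}$, $i\le n$. A test is conditional if, for every value of the side observations $(B_i)$, its integral with respect to $\mathcal A_0^n$ is $\alpha$. Let $\Gamma(\pi;\mathcal A,\mathcal B)$ be the best average power of such tests.

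**LEMMA 1.** *Let $\mathcal A,\mathcal B,\mathcal A',\mathcal B'$ be regular with positive informations, those of $\mathcal A'$ and $\mathcal B'$ being strictly larger than those of $\mathcal A$ and $\mathcal B$, respectively. For every $\epsilon>0$ there exists $r>0$ such that, for all $n$ and all $r$-small $\pi$,*

$$\Gamma(\pi;\mathcal A',\mathcal B')\ge\Gamma(\pi;\mathcal A,\mathcal B)-\epsilon .$$

*The same holds without side observations.*

PROOF. For $\tau\in(0,1/2)$ let $h(x):=\int_x^1\{(1-s)/s\}^\tau ds$. Then $h(x)\to1-x$ uniformly as $\tau\to0$, and

$$h''(x)=\tau x^{-1-\tau}(1-x)^{\tau-1},\qquad h'(x)^2\le h''(x)/\tau .$$

We replace the $2n$ coordinates by their primed versions one at a time. It suffices to show that a replacement at site $i$ increases the minimum of $\mathbb E_\pi h(\phi)$ over conditional tests by at most $C\int\theta_i^4d\pi$. The total increase is then at most $2Cr^4$.

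In any intermediate experiment, let $\Lambda$ be the density of the mixture with respect to the law for $\theta=0$. Pointwise minimization of $\Lambda h(\phi)+c\phi$ shows that the optimal test is

$$\phi=\{1+(c/\Lambda)^{1/\tau}\}^{-1},$$

where $c$ is the function of the side observations which makes the conditional size $\alpha$.

Let $z$ be the coordinate to be replaced. Denote its channel by $(P_t)$, its score by $\psi$ and its information by $I_0$. Changing $z$ to $\tilde z$ changes $\log\Lambda$ by at most $r\{W(z)+W(\tilde z)\}$, whatever the other coordinates are. By monotonicity of the size in $c/\Lambda$, the same bound holds for $\log c$. Fix the other coordinates and put

$$\phi_0:=\int\phi\,dP_0,\qquad\phi_1:=\int\phi\psi\,dP_0 .$$

It follows that $\phi(z)/\phi_0$ and $(1-\phi(z))/(1-\phi_0)$ lie between $e^{-CrW(z)}$ and $e^{CrW(z)}$. In particular $|\phi_1|\le Cr\min(\phi_0,1-\phi_0)$.

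Truncating, centering and scaling the score of the primed channel gives a bounded function $V$ of its output and a constant $\kappa>0$ such that, for small $t$,

$$\mathbb E_0V=0,\qquad\mathbb E_tV=t+O(t^2),\qquad\mathbb E_tV^2\le(1-3\kappa)/I_0 .$$

Take $\phi_0+\phi_1V$ as the new test. For small $r$ it has values in $(0,1)$. It is conditional. If $z$ is one of the $A_i$, this follows from $\mathbb E_0V=0$. If $z$ is one of the $B_i$, then $\phi_0$ has conditional null mean $\alpha$, and $\phi_1$ has conditional null mean $\alpha\int\psi\,dP_0=0$.

Let $\sigma^2:=\int(\phi-\phi_0)^2e^{-C_1rW}dP_0$ with a large constant $C_1$. By Cauchy–Schwarz and (4), for $|t|\le r$,

$$\phi_1^2\le(1+Cr)I_0\sigma^2,\qquad|\mathbb E_t\phi-\phi_0-t\phi_1|\le Ct^2\sigma .$$

Between $\phi_0$ and $\phi(z)$ we have $h''\ge h''(\phi_0)e^{-CrW(z)}$. Between $\phi_0$ and $\phi_0+\phi_1V$ we have $h''\le(1+Cr)h''(\phi_0)$. Since $p_t\ge e^{-rW}$, Taylor's formula gives

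$$\mathbb E_th(\phi)\ge h(\phi_0)+h'(\phi_0)(\mathbb E_t\phi-\phi_0)+\tfrac12h''(\phi_0)\sigma^2$$

and, for small $r$,

$$\mathbb E_th(\phi_0+\phi_1V)\le h(\phi_0)+h'(\phi_0)\phi_1\mathbb E_tV+\tfrac12(1-2\kappa)h''(\phi_0)\sigma^2 .$$

The increase is thus at most $C|h'(\phi_0)|t^2\sigma-\kappa h''(\phi_0)\sigma^2\le C't^4$. Put $t=\theta_i$, and integrate over the other coordinates and $\pi$. □

Now let

$$g(w):=\tfrac12\big\{1-w+\sqrt{(1-w)^2+\tau^2}\big\}.$$

This function is convex and 1-Lipschitz, and $0\le g(w)-(1-w)_+\le\tau$. For a probability measure $P$ and a finite signed measure $Q\ll P$, put $D(Q|P):=\int g(dQ/dP)\,dP$. Every test satisfies

$$\int\phi\,dP\le\int\phi\,dQ+D(Q|P). \tag{5}$$

Write $Q(1)$ for the signed total mass of $Q$. Let $\mathcal L$ be the space of finite signed measures having a density $\zeta$ with respect to $P_0^n$ such that $\int\zeta(y)S(y_i)P_0(dy_i)=0$ almost everywhere, for each $i$. Define the *decoupled* measures

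$$P_\pi^*:=\int\bigotimes_i(\bar P_{\theta_i}\otimes R_{\theta_i})\,d\pi,\qquad Q^*:=Q\otimes R_0^n .$$

Let $K$ be the kernel which erases the entire output of each site independently with probability $\eta\in(0,1)$.

**LEMMA 2.** *If $r$ is sufficiently small, then for all $n$, all $r$-small $\pi$ and all $Q\in\mathcal L$,*

$$D(KQ^*|KP_\pi^*)\le D(Q|P_\pi)+Cr^4,\qquad D(KQ|KP_\pi)\le D(Q^*|P_\pi^*)+Cr^4 .$$

PROOF. *Step* 1. Let $n=1$. Write $P:=P_\pi$, $w:=dQ/dP$, $w_0:=Q(1)$, $\delta:=\int S\,dP$ and $v:=\int t^2d\pi$. Put

$$\Delta:=D(Q|P)-g(w_0),\qquad\Delta^*:=D(Q^*|P_\pi^*)-g(w_0).$$

We claim that

$$|\Delta^*-\Delta|\le C(r\Delta+v\sqrt\Delta+v^2). \tag{6}$$

No closeness of $Q$ to $P$ is assumed. Integrals in this step are taken with respect to $P\otimes R_0$. The density of $P_\pi^*$ with respect to this measure is $1+\xi$, where

$$\xi(y,s)=(s-S(y))\,\frac{\int\delta_t\{1+\delta_tS(y)\}^{-1}p_t(y)\,d\pi}{\int p_t(y)\,d\pi}.$$

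Thus $|\xi|\le Cr$. By regularity, $\xi=\delta(s-S)+\varrho$ with $|\varrho|\le CvWe^{2rW}$. Hence $\int\varrho^2\le Cv^2$.

Define

$$B(x):=g(x)-g(w_0)-g'(w_0)(x-w_0),\qquad G(x):=B(x)-xB'(x),\qquad\kappa(x):=x^2g''(x).$$

We have $g''(x)\asymp(1+x^2)^{-3/2}$ and $|xg'''|+x^2|g''''|\le Cg''$. Since $G'=-xg''$, it follows that $\kappa\le C$, $|x\kappa'|\le C\kappa$ and $|G''|+|\kappa''|\le CB''$. Integrating the last bound twice gives

$$|G(x)-G'(w_0)(x-w_0)|+|\kappa(x)-\kappa(w_0)-\kappa'(w_0)(x-w_0)|\le CB(x). \tag{7}$$

Moreover $G^2\le CB$. Indeed, with $\omega:=\arctan x-\arctan w_0$, we have $|G(x)|\le C|\omega|$ and

$$B(x)\ge c\int_{w_0}^x(x-y)(1+y^2)^{-3/2}dy=c\sqrt{1+x^2}\,(1-\cos\omega)\ge c'\omega^2 .$$

None of these constants depends on $w_0$.

Now $\Delta=\int B(w)$ and $\Delta^*=\int(1+\xi)B(w/(1+\xi))$. Taylor expansion in $\xi$ yields

$$\Delta^*-\Delta=\int\xi G(w)+\tfrac12(1+O(r))\int\xi^2\kappa(w). \tag{8}$$

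The constraint $\int S\,dQ=0$ enters through the identities

$$\int(w-w_0)=0,\qquad\int S\,(w-w_0)=-w_0\delta. \tag{9}$$

They imply $\int(w-w_0)_+\ge|w_0\delta|/2$. By Jensen's inequality,

$$\Delta\ge B(w_0+|w_0\delta|/2)\ge c\,\delta^2\kappa(w_0). \tag{10}$$

By (7), (9) and $G^2\le CB$,

$$\int\xi G(w)=-\delta\int S\,G(w)+O(v\sqrt\Delta)=-\delta^2\kappa(w_0)+O(r\Delta+v\sqrt\Delta).$$

The average of $(s-S)^2$ over $s$ is $2$. So (7) and (9) also give

$$\tfrac12\int\delta^2(s-S)^2\kappa(w)=\delta^2\kappa(w_0)+O(r^2\Delta),$$

and this is $O(\Delta)$ by (10). By Cauchy–Schwarz and $\kappa\le C$,

$$\tfrac12\int\xi^2\kappa(w)=\delta^2\kappa(w_0)+O(r\Delta+v\sqrt\Delta+v^2).$$

The two leading terms in (8) cancel, and (10) controls the effect of the factor $1+O(r)$. This proves (6). For small $r$, it follows that

$$(1-\eta)\Delta^*\le\Delta+Cv^2,\qquad(1-\eta)\Delta\le\Delta^*+Cv^2. \tag{11}$$

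*Step* 2. For either assertion, pass from one pair of measures to the other by changing one site at a time. At site $i$, disintegrate both measures with respect to the law of the other outputs under the current mixture. The conditional pair is of the form treated in step 1, with the posterior of $\theta_i$ as prior. The conditional signed measure annihilates $S$, because $Q\in\mathcal L$ and only Markov kernels have been applied to $Q$ at the other sites.

Erasure at site $i$ multiplies $\Delta$, respectively $\Delta^*$, by $1-\eta$. By (11), the exchange increases $D$ by at most $C\,\mathbb Ev^2\le C\int\theta_i^4d\pi$. Summing over $i$ completes the proof. □

PROOF OF THEOREM 1. By the minimax theorem it suffices to compare average powers, uniformly over $r$-small priors. In both directions $\eta$ is chosen first, then $\tau$, and then $r$.

*Step* 1 (*lower bound*). Replace the location channel by its image under a finite interval partition which refines the sign and has information $I'$ close to $I$. Every null law then induces an element of $\mathcal L$. So a test of the cell indices is distribution-free if $\int\phi\,dQ=\alpha Q(1)$ for all $Q\in\mathcal L$. By linear programming duality, the best average power of such tests equals

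$$\inf_{Q\in\mathcal L}\Big\{\alpha Q(1)+\int(1-dQ/dP_\pi)_+\,dP_\pi\Big\}. \tag{12}$$

Let $\mathcal A'$ and $\mathcal B'$ be the coin and residual channels, erased independently with probability $\sqrt\eta$. Both outputs of a site are then erased with probability $\eta$. Hence this experiment arises from $KP_\pi^*$ by further randomization.

Regard a conditional test $\phi$ for $(\mathcal A',\mathcal B')$ in this way as a test for $KP_\pi^*$. Because $Q^*=Q\otimes R_0^n$, it satisfies $\int\phi\,dKQ^*=\alpha Q(1)$. By (5) and Lemma 2, its average power is at most $\alpha Q(1)+D(Q|P_\pi)+Cr^4$ for every $Q\in\mathcal L$. Therefore (12) is at least

$$\Gamma(\pi;\mathcal A',\mathcal B')-\tau-Cr^4 .$$

The two informations are $(1-\sqrt\eta)J$ and $(1-\sqrt\eta)(I'-J)$. For a fine partition and small $\eta$, they exceed $(1-\epsilon)J$ and $(1-\epsilon)(I-J)$. Lemma 1 gives the lower bound.

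*Step* 2 (*reduction of the upper bound*). Return to the location channel. Let $\phi$ be distribution-free and let $\pi_0$ be a prior on $\Theta$. Let $\pi$ be its image under $\theta\mapsto\theta/(1-\eta)$. Define a test $\tilde\phi$ of erased data by filling the blanks with independent draws from $P_0$ and applying $\phi$.

By (4), the squared Hellinger distance between $(1-\eta)P_{t/(1-\eta)}+\eta P_0$ and $P_t$ is $O(t^4)$. Hence $\int\phi\,dP_{\pi_0}\le\int\tilde\phi\,dKP_\pi+Cr^2$. Erasing and refilling maps null laws to null laws, so

$$\int\tilde\phi\,dKQ=\alpha Q(1) \tag{13}$$

for every $Q$ in the total variation closure of their linear span. For such $Q\in\mathcal L$, (5) and Lemma 2 give

$$\int\phi\,dP_{\pi_0}\le\alpha Q(1)+D(Q^*|P_\pi^*)+Cr^2. \tag{14}$$

Under $P_\pi^*$, the residuals $y$ have law $\bar P_\pi$. Let $\Lambda(s,y)$ be the conditional density of the coins $s$ with respect to $R_0^n$, and let $\mathbb E_s$ denote integration with respect to $R_0^n$. By the Neyman–Pearson lemma,

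$$\Gamma(\pi;R,\bar P)=\int\min_{0\le c\le1/\alpha}\{\alpha c+\mathbb E_s(\Lambda-c)_+\}\,d\bar P_\pi .$$

Take a smooth convex function $k$ with $|k(x)-x_+|\le\tau$ everywhere and $k(x)=x_+$ for $|x|\ge1$. Let $c(y)$ minimize $\alpha c+\tau c^2/2+\mathbb E_sk(\Lambda-c)$ over $\mathbb R$. Then

$$\tau c+\alpha=\mathbb E_sk'(\Lambda-c),\qquad|c|\le1/\tau. \tag{15}$$

The measure $Q_0:=c\bar P_\pi$ satisfies

$$\alpha Q_0(1)+D(Q_0^*|P_\pi^*)\le\Gamma(\pi;R,\bar P)+(3+\alpha^{-2})\tau .$$

Step 3 constructs $Q\in\mathcal L$ satisfying (13) within total variation distance $Cr^2$ of $Q_0$. Since $g$ is Lipschitz, (14) is then at most $\Gamma(\pi;R,\bar P)+(3+\alpha^{-2})\tau+Cr^2$. In terms of $\pi_0$, the coin and residual channels have informations $J/(1-\eta)^2$ and $(I-J)/(1-\eta)^2$. Lemma 1, with Gaussian primed channels, then gives the upper bound.

*Step* 3 (*construction of $Q$*). Fix $i$ and the other residuals $y_{-i}$. Let $\Lambda_0(s)$ be the conditional density of the coins given $y_{-i}$. Let $m_s,v_s$ be the first two posterior moments of $\theta_i$ given $(s,y_{-i})$. Their averages $\bar m:=\mathbb E_s\Lambda_0m_s$ and $\bar v_i:=\mathbb E_s\Lambda_0v_s$ are the moments given $y_{-i}$.

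Write $W_*:=W(y_i)^2e^{CrW(y_i)}$, where $C$ may increase from line to line. By Bayes' formula and (4), $\Lambda=\Lambda_0e^\zeta$, where $|\zeta|\le CrW(y_i)$ and

$$\zeta=(m_s-\bar m)\bar\psi(y_i)+O\big((v_s+\bar v_i)W_*\big),\qquad\zeta^2\le C(v_s+\bar v_i)W_* .$$

For $0\le x\le1$, let $c_x$ solve (15) with $\Lambda_x:=\Lambda_0e^{x\zeta}$ in place of $\Lambda$. With the derivatives of $k$ evaluated at $\Lambda_x-c_x$, differentiation gives

$$\dot c_x=\frac{\mathbb E_sk''\Lambda_x\zeta}{\tau+\mathbb E_sk''},\qquad
\ddot c_x=\frac{\mathbb E_s\{k'''(\Lambda_x\zeta-\dot c_x)^2+k''\Lambda_x\zeta^2\}}{\tau+\mathbb E_sk''}.$$

Wherever $k''$ or $k'''$ is nonzero, $\Lambda_x\le1+1/\tau$. Hence $|\ddot c_x|\le C\,\mathbb E_s\Lambda_x\zeta^2\le C\bar v_iW_*$. Consequently

$$c(y)=c_0+b_i\bar\psi(y_i)+O(\bar v_iW_*),\qquad|b_i|\le C\sqrt{\bar v_i},$$

where $c_0$ and $b_i$ do not depend on $y_i$. We have $\int S\,d\bar P_t=0$. Also $\int S\bar\psi\,d\bar P_t=O(t)$, because $S$ and $\bar\psi$ are orthogonal under $P_0$. Therefore

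$$\Big|\int c(y)S(y_i)\,\bar P_{\theta_i}(dy_i)\Big|\le C(\theta_i^2+\bar v_i). \tag{16}$$

In $L_2(\bar P_\theta)$, let $E_i$ be the orthogonal projection onto the functions $S(y_i)F(y_{-i})$. These projections commute. So $c^\theta:=\prod_i(1-E_i)c$ satisfies $\|c-c^\theta\|^2\le\sum_i\|E_ic\|^2$. By (16) and Jensen's inequality,

$$\int\|c-c^\theta\|_{L_2(\bar P_\theta)}^2\,d\pi\le C\sum_i\Big(\int\theta_i^4d\pi+\int\bar v_i^2\,d\bar P_\pi\Big)\le Cr^4 .$$

Thus $Q:=\int c^\theta\bar P_\theta\,d\pi$ belongs to $\mathcal L$ and is within distance $Cr^2$ of $Q_0$.

Finally, $c^\theta$ is an $L_2$-limit of linear combinations of products $\prod_iF_i(y_i)$, with each $F_i$ bounded and orthogonal to $S$ under $\bar P_{\theta_i}$. Adding a constant to $F_i$ shows that $F_i\bar P_{\theta_i}$ is a linear combination of two laws with fair sign. Hence $Q$ lies in the closed span of the null laws, and (13) holds. □

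The next lemma removes the signals which are not weak.

**LEMMA 3.** *Assume* (E), *and let $1/4<\beta\le1$ and $L>0$. There are numbers $r_n\to0$ and tests based on the signs whose size tends to $0$ and whose power tends to $1$ uniformly over all $l\in\mathcal H(\beta,L)$ with $\|\theta\|_4>r_n$.*

PROOF. Put $\mu_i:=\delta_{\theta_i}$. The map $t\mapsto\delta_t$ is Lipschitz, and $|\delta_t|\ge c\min(|t|,1)$. Let $j_n$ be the largest $j$ with $2^j\le n/2$. For $0\le j\le j_n$, group the indices into cells $B$ according to the intervals $((k-1)2^{-j},k2^{-j}]$ containing $i/n$. Each cell has at least two elements. Let $\mu^{(j)}\in\mathbb R^n$ be the vector of cell averages of $\mu$, and put

$$T_j:=\sum_B\frac1{|B|}\sum_{i,i'\in B,\ i\ne i'}S(Y_i)S(Y_{i'}).$$

Reject if $T_j>2^{j/2}\log n$ for some $j$. Under the null hypothesis, $\mathbb ET_j=0$ and $\operatorname{Var}T_j\le2^{j+1}$, so the size is $O(1/\log n)$. In general,

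$$\mathbb ET_j\ge\tfrac12\|\mu^{(j)}\|_2^2-C2^{j(1-2\beta)},\qquad\operatorname{Var}T_j\le C(2^j+\|\mu^{(j)}\|_2^2).$$

Since $1-2\beta<1/2$, the power tends to $1$ uniformly unless $\|\mu^{(j)}\|_2^2\le2^{j/2}\log^2n$ for all $j$.

In the remaining case, take $2^{j_0}\asymp n^{1/4}$. The inequality $\|x\|_4^4\le\|x\|_\infty^2\|x\|_2^2$ gives

$$\|\mu^{(j_0)}\|_4^4\le\frac{C\log^4n}{\sqrt n},\qquad\|\mu^{(j)}-\mu^{(j-1)}\|_4^4\le C2^{j(1/2-2\beta)}\log^2n,\qquad\|\mu-\mu^{(j_n)}\|_4^4\le Cn^{1-4\beta}.$$

By the triangle inequality over $j_0<j\le j_n$, $\|\mu\|_4\to0$ uniformly. The same then holds for $\|\theta\|_4$. □

PROOF OF THEOREM 2. In this proof put

$$N:=\{(4\beta+1)L^2/\rho_n^2\}^{1/(2\beta)},\qquad\lambda:=\frac{(2\beta+1)n\rho_n^2}{2\beta N},\qquad v_k:=\lambda\{1-(k/N)^{2\beta}\}_+ .$$

Then $N\asymp n^{2/(4\beta+1)}$, $\lambda\to0$ and $\sum_kv_k^2\to2u^2$. Also $\sum_kv_k\sim n\rho_n^2$ and $\sum_kk^{2\beta}v_k\sim nL^2$. For large $n$, the vectors $e_k:=n^{-1/2}(\varphi_k(i/n))_i$, $k\le N$, are orthonormal.

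*Step* 1 (*attainability*). Every alternative satisfies

$$n\sum_kv_k\vartheta_k^2\ge\lambda n(\rho_n^2-L^2N^{-2\beta})=2u_n^2 .$$

Let $t_k:=\langle\theta,e_k\rangle$. Cauchy–Schwarz, applied to the frequencies aliased with each $k$, gives $\sum_{k\le N}(t_k-\sqrt n\vartheta_k)^2\le Cn^{1-2\beta}$. Hence $A:=\sum_kv_kt_k^2\ge2u^2-o(1)$ uniformly.

In the experiment (1), let $X_k,X_k'$ be the coordinates along $e_k$. Reject when

$$T:=\tfrac12\sum_kv_k\{a(X_k^2-1)+2\sqrt{ab}\,X_kX_k'\}$$

exceeds its conditional null $(1-\alpha)$-quantile given $X'$. The mean of $T$ is $(a^2+2ab)A/2$. The terms linear in $(Z,Z')$ have variance $O(\lambda A)$. The quadratic terms are asymptotically normal with variance $\sigma^2:=(a^2+2ab)u^2$. The conditional null mean is zero, and the conditional null variance is $\sum_kv_k^2(a^2/2+abX_k'^2)$.

Along sequences with bounded $A$, this variance tends to $\sigma^2$ and $\max_kv_k^2(1+X_k'^2)\to0$, both in probability. By Lyapunov's theorem, the critical value tends to $\sigma z_\alpha$. The power is thus at least $\Phi(\sigma-z_\alpha)-o(1)$. If $A\to\infty$, Chebyshev's inequality bounds both the critical value and $T-\mathbb ET$ by $O_p(\sqrt{1+\lambda A})$, and the power tends to $1$.

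By Cauchy–Schwarz, $\mathcal W(\beta,L)$ lies in a Hölder ball with any exponent below $\min(\beta-1/2,1)$, and hence with some exponent above $1/4$. Apply Theorem 1 at a level $\alpha'<\alpha$ to the alternatives with $\|\theta\|_4\le r_n$. Reject also when the test of Lemma 3 rejects. The combined test is valid for large $n$. Letting $\alpha'\to\alpha$ and $\epsilon\to0$ gives the asserted power, since $J^2+2J(I-J)=J(2I-J)$. For sign and oracle tests, take $b=0$ and use Lemma 1 in place of Theorem 1.

*Step* 2 (*optimality*). Increase $\rho_n$ and decrease $L$ in the definition of the $v_k$ by fixed factors close to $1$. This changes $u$ arbitrarily little, and we keep the notation. Let $\vartheta_k=\pm\sqrt{v_k/n}$ with independent fair signs. For large $n$, this prior is carried by the alternative.

By Hoeffding's inequality, $\|\theta\|_\infty\le s_n:=C\rho_n\sqrt{\log n}$ with probability tending to $1$. Note that $ns_n^3\to0$. Let $\pi$ be the prior conditioned on this event. The conditioning changes all mixtures by $o(1)$ in total variation.

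Every valid test has level $\alpha$ under $\bar P_\pi$. Let $\Lambda$ and $\bar\Lambda$ be the densities of $P_\pi$ and $\bar P_\pi$ with respect to $P_0^n$. We compare them with the likelihood ratios of $(X,X')$ and of $X'$ in (1), for $(a,b)=(J,I-J)$. In both models the pair of scores at one site has covariance matrix

$$\begin{pmatrix}I&I-J\\I-J&I-J\end{pmatrix}.$$

Exchange the sites one at a time, under $\theta=0$. Given the other sites, site $i$ multiplies the two likelihood ratios by $1+\xi$ and $1+\bar\xi$. These are mixtures of single-site densities with respect to two posteriors which do not depend on the model used at site $i$. Both $\xi$ and $\bar\xi$ have mean zero. By (4), their second moments, including the mixed one, agree in the two models up to $O(s_n^3)$.

For a bounded function of $(\log\Lambda,\log\bar\Lambda)$ with three bounded derivatives, the third-order Taylor remainder in $(\xi,\bar\xi)$ has mean $O(s_n^3)$ by regularity. All exchanges together therefore change its expectation by $O(ns_n^3)=o(1)$.

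In the Gaussian model, with the unconditioned prior and $U_k:=(\sqrt JX_k+\sqrt{I-J}X_k')/\sqrt I$,

$$\log\Lambda=\sum_k\{\log\cosh(\sqrt{Iv_k}\,U_k)-Iv_k/2\}=\frac I2\sum_kv_k(U_k^2-1)-\frac{I^2u^2}2+o_p(1).$$

The same formula holds for $\log\bar\Lambda$, with $I-J$ and $X_k'$. The pair is asymptotically normal with variances $I^2u^2$ and $(I-J)^2u^2$, and with covariance $(I-J)^2u^2$.

So $\log(\Lambda/\bar\Lambda)$ is asymptotically $\mathcal N(-\sigma^2/2,\sigma^2)$ with $\sigma^2=J(2I-J)u^2$, and it is asymptotically independent of $\log\bar\Lambda$. By Le Cam's third lemma it has the same limit under $\bar P_\pi$. The Neyman–Pearson lemma bounds the average power of any valid test by $\Phi(\sigma-z_\alpha)+o(1)$. The bounds for oracle and sign tests follow in the same way from the single likelihood ratio of the location channel and of the coin channel, respectively. □

PROOF OF THEOREM 3. By Lemma 3, after halving the level, we may assume that $\sup_{\Theta_n}\|\theta\|_4\to0$. Put $a:=(1+\epsilon)J$ and $b:=(1+\epsilon)(I-J)$. By Theorem 1, applied to $(1+\epsilon)\Theta_n$, it suffices to show that $\Gamma(\Theta_n;a,b)\to1$. Fix any priors $\pi_n$ on $\Theta_n$.

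Realize (1) through the process $\xi_t=t\theta+B_t$, with an $n$-dimensional Brownian motion $B$, as

$$X'=\xi_b/\sqrt b,\qquad X=(\xi_{a+b}-\xi_b)/\sqrt a .$$

The path on $[0,b]$ can be generated from $X'$ with an independent Brownian bridge. Let $\Lambda_t$ be the mixture likelihood ratio and $m_t$ the posterior mean at time $t$. Since $a+b>I$, Lemma 1 shows that tests based on $\xi_{a+b}$ have average power tending to $1$ at every level. Hence $\Lambda_{a+b}\to\infty$ in probability under the mixture.

Put $\bar m:=\int_0^bm_t\,dt$ and $A:=\int_0^b\|m_t\|_2^2dt$. Reject if

$$\Lambda_{a+b}/\Lambda_b\ge2/\alpha\qquad\text{or}\qquad\langle\bar m,X\rangle>z_{\alpha/2}\|\bar m\|_2 .$$

The conditional size is at most $\alpha$, and randomization raises it to $\alpha$. By Itô's formula,

$$\log\Lambda_b=\langle\bar m,\theta\rangle-A/2+\int_0^b\langle m_t,dB_t\rangle .$$

Fix $x>0$. By the exponential martingale inequality, the stochastic integral is at most $A/4+x$ with probability at least $1-e^{-x/2}$. On this event, $\log\Lambda_b\ge2x$ implies

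$$\langle\bar m,\theta\rangle\ge x+A/4\ge\sqrt{xA}\ge\sqrt{x/b}\,\|\bar m\|_2 .$$

If instead $\log\Lambda_b<2x$, then $\Lambda_{a+b}/\Lambda_b\ge e^{-2x}\Lambda_{a+b}$. The probability of not rejecting is therefore at most

$$e^{-x/2}+\Phi\big(z_{\alpha/2}-\sqrt{ax/b}\big)+o(1).$$

Let $x\to\infty$. □

PROOF OF THEOREM 4. (i) Put $d:=(1+\epsilon)d_n(I)$ and $h:=(d/L)^{1/\beta}$. Then

$$Ind^2h\|\gamma_\beta\|_2^2\sim2(1+\epsilon)^{2+1/\beta}\log(1/h). \tag{17}$$

We have $\int\chi'f=\int\chi\psi f$ for $\chi\in C_c^\infty$, and these functions are dense in $L_2(f)$. So there is a fixed $k$ such that $c:=\int\chi_k'f>0$ and $v:=\operatorname{Var}\chi_k(\varepsilon_1)$ satisfy $c^2/v>I/(1+\epsilon)^2$. Take templates with this $k$, with $\gamma\to\beta$ and with $m\sim nh$. Their windows have a common Euclidean norm $\|w\|$, and $\|w\|^2\sim nh\|\gamma_\beta\|_2^2$. All estimates below are uniform in $l$.

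Suppose that $\|l\|_\infty>C_0d$. Then $l$ has constant sign and modulus at least $(C_0-4)d$ on some window. The sum in (3), divided by $\|w\|$, has variance at most $1$ and absolute mean at least $c_1(C_0-4)\sqrt{\log n}$, for some $c_1>0$. For large $C_0$, rule (3) rejects with probability tending to $1$.

Now let $\|l\|_\infty\le C_0d$, and put $A_j:=\sum_iw_j(i)\theta_i/\|w\|$. The weights have bounded variation, $q=o(m)$ and $(q/n)^\beta=o(d)$. Hence, uniformly in $j$,

$$\sum_{i\in H}w_j(i)=\frac1q\sum_iw_j(i)+O(1),\qquad\sum_{i\in H}w_j(i)\theta_i=\frac{\|w\|}q\{A_j+o(\sqrt{\log n})\}. \tag{18}$$

Since $\mathbb E\chi_k(Y_i)=\mathbb E\chi_k(\varepsilon_1)+c\theta_i+O(d^2)$,

$$\|w\|^{-1}\sum_{i\notin H}w_j(i)\chi_k(Y_i)=C_n+cA_j+\xi_j+o(\sqrt{\log n}).$$

Here $C_n$ does not depend on $j$. Each $\xi_j$ is a sum of independent centered terms of size $O(m^{-1/2})$, with total variance at most $v+o(1)$. There are $O(N/h)$ windows, so Bernstein's inequality gives

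$$\max_j|\xi_j|\le(1+o_p(1))\sqrt{2v\log(1/h)} .$$

Suppose that $l(x_0)\ge d$ for some $x_0\in U$. The opposite sign is treated with the minimizing window. We have $l(x)\ge d(1-|x-x_0|^\beta/h^\beta)$. Hence the window nearest to $x_0$ has $A_j\ge(1-o(1))d\|w\|$, and its $\xi_j$ is $O_p(1)$. By (17), for this window

$$cA_j\ge(1-o(1))(1+\epsilon)^{1/(2\beta)}\sqrt{2v\log(1/h)} .$$

With probability tending to $1$, the maximizing window therefore has $A_j\ge c_2\sqrt{\log n}$ for some $c_2>0$.

This window is independent of the observations in $H$, and $\delta_t=2f(0)t+o(t)$. By (18), its sum in (2), divided by $(\sum_{i\in H}w(i)^2)^{1/2}$, has conditional mean at least $c_3\sqrt{(\log n)/q}\asymp N^{1/4}$. Its conditional variance is at most $1$. The critical value is $O(\sqrt{\log N})$, so rule (2) rejects with probability tending to $1$.

(ii) Put $d:=(1-\epsilon)d_n(I)$ and $h:=(d/L)^{1/\beta}$. Take $\nu\asymp1/h$ translates of $d\gamma_\beta(\cdot/h)$, centered at design points and with disjoint supports in $U$. They belong to $\mathcal H(\beta,L)$. The corresponding vectors $\theta$ are orthogonal and have a common norm, and $\|\theta\|_4^4=O(d^2\log n)\to0$.

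As in (17), there are $I'>I$ and $\kappa>0$ such that $t^2:=I'\|\theta\|_2^2\le(2-\kappa)\log\nu$ for large $n$. For such $t$ and independent standard normal $Z_j$, the average $\nu^{-1}\sum_j\exp(tZ_j-t^2/2)$ tends to $1$ in mean; cf. Dümbgen and Spokoiny (2001), Lemma 6.2. So in the Gaussian channel with information $I'$, no level-$\alpha$ test has average power above $\alpha+o(1)$. Lemma 1 transfers this bound to the location channel. For sign tests, use the coin channel and $J$ in place of $I$. □
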